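\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}

\newcommand{\HH}{\mathscr H}
\newcommand{\VV}{\mathscr H^1_0}
\newcommand{\hmix}{\widetilde H_{\mathrm{mix}}}
\newcommand{\Qad}{Q_{\mathrm{ad}}}
\newcommand{\qmin}{q_{\min}}
\newcommand{\qmax}{q_{\max}}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A Pathwise Proof of the Convergence of Finite Noise Estimates of Uncertain Diffusion Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the theorem of Borggaard and van Wyk on the convergence of finite noise least squares estimates of a random diffusion coefficient. By minimizing one sample at a time, we give a short proof that the estimates always approach the set of minimizers of the infinite dimensional problem. All conclusions of their theorem follow when the optimal model output to which it refers is unique. The coefficient itself need not be unique. This proviso is not listed among the original hypotheses, but it cannot be removed: we construct an example that satisfies all of those hypotheses and violates each conclusion.
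\end{abstract}

\section{Introduction}

We consider the recovery of a random coefficient $q$ in the boundary value problem
\begin{equation}\label{eq:model}
-\nabla\cdot(q\nabla u)=f\ \text{ in } D,\qquad u=0\ \text{ on }\partial D,
\end{equation}
from a random observation $\hat u$ of its solution. Here $D\subset\mathbb R^d$ is a bounded domain and $f\in L^2(D)$. Let $(\Omega,\mathcal F,\mathbb P)$ be a complete probability space, let $V=H^1_0(D)$ carry the norm $\|\nabla\cdot\|_{L^2}$, and let $H$ be a Hilbert space imbedded continuously in $L^\infty(D)$. Write $\HH=L^2(\Omega;H)$ and $\VV=L^2(\Omega;V)$. For positive constants $\qmin,\qmax$, put
\[
K=\{a\in H: a\ge \qmin \text{ a.e.},\ \|a\|_H\le \qmax\},\qquad
\Qad=\{q\in\HH: q(\omega)\in K\text{ a.s.}\},
\]
and suppose $K\neq\emptyset$. With $u(q)$ denoting the solution of \eqref{eq:model}, the least squares problem is
\begin{equation}\label{P}\tag{$P$}
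\min_{q\in\Qad}\ \frac12\|u(q)-\hat u\|_{\VV}^2+\frac\beta2\|q\|_{\HH}^2 .
\end{equation}

\medskip

Borggaard and van Wyk \cite{BvW} approximate \eqref{P} by problems \eqref{Pn}, recalled in Section \ref{sec:approx}. In these, the coefficient and the data $\hat u^n$ depend on $n$ random variables, and mixed derivatives in those variables are penalized with weight $\beta_n$. Their main convergence result \cite[Theorem 3.6]{BvW} asserts the following about the minimizers $q_n^*$, whenever $\hat u^n\to\hat u$ and $\beta_n\to0$:
\begin{enumerate}
\item[(C1)] some subsequence of $\{q_n^*\}$ converges weakly to a minimizer of \eqref{P};
\item[(C2)] every weak subsequential limit minimizes \eqref{P};
\item[(C3)] the corresponding outputs converge strongly to the output of the minimizer.
\end{enumerate}
The penalty vanishes in the limit, so \eqref{P} is understood here with $\beta=0$, as it is in their proof.

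\medskip

That proof, the only one known to us, adapts Tikhonov theory for weakly closed operators \cite{Binder}. It projects a minimizer onto the first $n$ random variables, estimates the mixed norm of the projection, and relaxes the constraints at a rate found from Chebyshev's inequality. It then splices the projection with $q_n^*$ and passes to the limit using the weak closedness of the graph of $q\mapsto u(q)$. Two of these steps fail. The spliced function may jump, and so need not have finite mixed norm. More seriously, the graph is not weakly closed, contrary to \cite[Lemma 2.3]{BvW}. Suppose $f\ne0$ and $K$ contains the constants $1$ and $3$, and let $q_n$ be independent and take these two values with equal probability. Then $q_n\rightharpoonup2$, while $u(q_n)=u(1)/q_n\rightharpoonup\frac23u(1)\neq u(2)$.

\medskip

The statement also needs care. Its wording in (C3) suggests, but does not explicitly assume, that
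\begin{equation}\label{U}\tag{U}
\text{all minimizers of \eqref{P} with $\beta=0$ have the same output } u^*.
\end{equation}
\emph{Under \eqref{U} we prove (C1)--(C3) in full. Without \eqref{U} we show that all three can fail, so the unrestricted statement has no proof.} In that generality we prove convergence to the \emph{set} of minimizers, weakly for the coefficients and strongly for the outputs.

\medskip

Our argument compares $q_n^*$ with a fixed smooth admissible field and then uses the compactness of $K$ for each sample separately. One density lemma replaces the projection, its norm estimate, the probability estimate and the splicing (items 3.2--3.5 of \cite{BvW}). The constraints may be relaxed at any rate or not at all, and the random variables need not form a basis. The ingredients are classical. Testing against a dense class of competitors is standard in $\Gamma$-convergence \cite{DalMaso}, and minimizing under the expectation is Rockafellar's interchange principle \cite[Theorem 14.60]{RW}. The initial comparison of costs is the usual one of Tikhonov theory, also used in \cite{BvW}.

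\medskip

Section \ref{sec:infinite} describes the minimizers of \eqref{P} and verifies \eqref{U} for attainable data and for data with nondegenerate noise. Section \ref{sec:approx} proves the convergence theorem from Lemmas \ref{lem:compact}, \ref{lem:pathwise} and \ref{lem:dense}. Section \ref{sec:counter}, which is not needed for that proof, contains the counterexample.

\section{The Infinite Dimensional Problem}\label{sec:infinite}

Fix any sequence $\qmin>\eps_1\ge\eps_2\ge\dots\ge0$ tending to zero (in \cite{BvW}, $\eps_n=1/k_n$), and let
\[
K_n=\{a\in H: a\ge\qmin-\eps_n\text{ a.e.},\ \|a\|_H\le\qmax+\eps_n\}.
\]
These convex sets decrease to $K$. \emph{We always give them the metric of $L^2(D)$.} For $a\in K_1$, let $S(a)\in V$ be the weak solution of \eqref{eq:model} with coefficient $a$.

\subsection{Existence of Minimizers}

\begin{lemma}\label{lem:compact}
The space $H$ is separable. The sets $K$ and $K_n$ are compact, and their topology is the weak topology of $H$. The map $S:K_1\to V$ is bounded and uniformly continuous.
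\end{lemma}
\begin{proof}
The imbedding $H\to L^2(D)$ is compact. For the usual Sobolev spaces this is Rellich's theorem, and in general it follows from an argument of Grothendieck. If $e_1,\dots,e_N$ are orthonormal in $H$, then for a.e.\ $x$ we have $|\sum t_ie_i(x)|\le C|t|$ for all $t\in\mathbb Q^N$. Hence $\sum\|e_i\|_{L^2}^2\le C^2|D|$, and the imbedding is Hilbert--Schmidt. As it is also injective, $H$ is separable, and the imbedding is a weak-to-norm homeomorphism on each closed bounded convex set. Such sets are weakly compact.

Subtracting the equations for $a,b\in K_1$ gives
\[
(\qmin-\eps_1)\|S(a)-S(b)\|_V\le\|(a-b)\nabla S(b)\|_{L^2}.
\]
As $a\to b$, the right side tends to zero by dominated convergence, since $K_1$ is bounded in $L^\infty(D)$. Thus $S$ is continuous on a compact set.
\end{proof}

For $K_1$-valued $q\in\HH$, the output is $u(q)(\omega)=S(q(\omega))$. By the Lax--Milgram theorem it is the only $u\in\VV$ satisfying
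\begin{equation}\label{eq:weak}
\E\int_D q\nabla u\cdot\nabla\phi\,dx=\E\int_D f\phi\,dx\qquad\text{for all }\phi\in\VV .
\end{equation}
For $K_1$-valued fields $p_n,q_n$, Lemma \ref{lem:compact} and bounded convergence give
\begin{equation}\label{eq:cont}
\|q_n-p_n\|_{L^2(D)}\to0\text{ in probability}\quad\Longrightarrow\quad \|u(q_n)-u(p_n)\|_{\VV}\to0 .
\end{equation}

We use the measurable maximum theorem \cite[Theorem 18.19]{AB} in the following form. Let $X$ be a compact metric space. Call a family of nonempty compact sets $C(\omega)\subset X$ measurable if $\{\omega:C(\omega)\cap G\ne\emptyset\}\in\mathcal F$ for every open $G$. If $C$ is measurable and the real function $g(x,\omega)$ is continuous in $x$ and measurable in $\omega$, then the sets $\operatorname{argmin}_{C(\omega)}g(\cdot,\omega)$ form a measurable family and admit a measurable selection. Measurable maps into $K_1$ belong to $\HH$, by Lemma \ref{lem:compact} and the separability of $H$.

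\begin{lemma}\label{lem:pathwise}
Let $F(a,\omega)=\|S(a)-\hat u(\omega)\|_V^2$ and $\beta\ge0$. Problem \eqref{P} has a minimizer, and $q\in\Qad$ is a minimizer if and only if $q(\omega)$ minimizes $F(\cdot,\omega)+\beta\|\cdot\|_H^2$ over $K$ almost surely.
\end{lemma}
\begin{proof}
Select a measurable minimizer of $F(a,\omega)+\beta t^2$ on the compact set $\{(a,t): a\in K,\ \|a\|_H\le t\le\qmax\}$. Its first component lies in $\Qad$ and minimizes the integrand of \eqref{P} at every $\omega$. Both claims follow on taking expectations.
\end{proof}

\subsection{Uniqueness of the Optimal Output}

The next lemma only serves to show the scope of \eqref{U}. Its second case uses the convex function of Asplund \cite{Asplund}; much finer results on nonunique nearest points are due to Zaj\'\i\v cek \cite{Zajicek}.

\begin{lemma}
Condition \eqref{U} holds in each of the following cases:
\begin{enumerate}
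\item[(i)] $\hat u=u(q)$ for some $q\in\Qad$;
\item[(ii)] $\hat u=w+\sum_j\eta_je_j$ in $\VV$, where $\{e_j\}$ is an orthonormal basis of $V$, the field $w$ and the real variables $\eta_1,\eta_2,\dots$ are independent, and each $\eta_j$ has an atomless law.
\end{enumerate}
\end{lemma}
\begin{proof}
In case (i), every optimal output equals $\hat u$. For (ii), consider the continuous convex function $\varphi(z)=\max_{a\in K}(2\langle z,S(a)\rangle_V-\|S(a)\|_V^2)$. If $S(a)$ is a point of $S(K)$ nearest to $z$, then $2\langle e_j,S(a)\rangle_V$ is a subgradient of $t\mapsto\varphi(z+te_j)$ at $0$. A convex function on a line is differentiable off a countable set. Conditioning on $\hat u-\eta_je_j$, we find that almost surely all points of $S(K)$ nearest to $\hat u$ have the same $j$th coordinate. This holds for every $j$, and Lemma \ref{lem:pathwise} gives \eqref{U}.
\end{proof}

\section{Approximation by the Finite Noise Problem}\label{sec:approx}

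Let $Y_1,Y_2,\dots$ be bounded random variables that generate $\mathcal F$ up to null sets, and let $(Y_1,\dots,Y_n)$ have density $\rho_n$ on a box $\Gamma^n$. In \cite{BvW} these are the variables of the Karhunen--Lo\`eve (KL) expansion $\hat u=\hat u_0+\sum_k\sqrt{\nu_k}\,b_kY_k$ in $V$. They are there assumed to be a uniformly bounded orthonormal basis of the mean zero space $L^2_0(\Omega)$, which implies that they generate $\mathcal F$.

We identify a function on $\Gamma^n$ with its composition with $(Y_1,\dots,Y_n)$. For a fixed integer $s\ge1$, the space $\hmix$ of $H$-valued functions on $\Gamma^n$ has the norm
\[
\|q\|_{\hmix}^2=\sum_{|\gamma|_\infty\le s}\int_{\Gamma^n}\|D_y^\gamma q(y)\|_H^2\,\rho_n(y)\,dy .
\]
Given $\beta_n\ge0$ and data $\hat u^n\in\VV$ depending on $Y_1,\dots,Y_n$, such as the truncated KL series, the finite noise problem is
\begin{equation}\label{Pn}\tag{$P^n$}
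\min\Big\{\frac12\|u(q)-\hat u^n\|_{\VV}^2+\frac{\beta_n}2\|q\|_{\hmix}^2\ :\ q\in\hmix,\ \ q\in K_n\text{ a.s.}\Big\}.
\end{equation}

Call a field \emph{smooth} if it has the form $r(Y_1,\dots,Y_N)$ with $r\in C^\infty(\mathbb R^N;H)$. Its $\hmix$ norm is finite and \emph{is the same for all $n\ge N$}, because derivatives in the additional variables vanish.

\begin{lemma}\label{lem:dense}
Let $C\subset H$ be bounded and convex. Every $C$-valued $q\in\HH$ is a limit in $\HH$ of smooth $C$-valued fields. If $q$ depends only on $Y_1,\dots,Y_n$, these can be chosen to do so too.
\end{lemma}
\begin{proof}
Since $C$ is separable, we may assume $q=\sum_i 1_{E_i}a_i$ for a finite partition $\{E_i\}$ and $a_i\in C$. The sequence $(Y_k)$ takes values in a compact product of intervals, so by the Stone--Weierstrass theorem polynomials in the $Y_k$ are dense in $L^2(\Omega)$. Choose polynomials $\pi_{ij}\to1_{E_i}$ a.s.\ as $j\to\infty$. The convex combinations
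\[
r_j=\frac{\sum_i(\pi_{ij}^2+1/j)\,a_i}{\sum_i(\pi_{ij}^2+1/j)}
\]
are smooth and $C$-valued, and converge to $q$ boundedly and almost surely. For the last claim, use only $Y_1,\dots,Y_n$.
\end{proof}

\begin{thm}[Convergence of Finite Noise Minimizers]\label{thm:main}
Suppose $\hat u^n\to\hat u$ in $\VV$ and $\beta_n\to0$. Let $q_n^*$ minimize \eqref{Pn}, and take $\beta=0$ in \eqref{P}.
\begin{enumerate}
\item[(a)] There are minimizers $p_n$ of \eqref{P} such that $q_n^*-p_n\rightharpoonup0$ in $\HH$ and $u(q_n^*)-u(p_n)\to0$ in $\VV$.
\item[(b)] If \eqref{U} holds, then $\{q_n^*\}$ has a weakly convergent subsequence, every weak subsequential limit minimizes \eqref{P}, and the whole sequence $u(q_n^*)$ converges to $u^*$ in $\VV$.
\end{enumerate}
\end{thm}
\begin{proof}
Put
\[
m(\omega)=\min_KF(\cdot,\omega),\qquad M(\omega)=\operatorname*{argmin}_KF(\cdot,\omega),\qquad F_n(\omega)=F(q_n^*(\omega),\omega).
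\]
A fixed smooth $r\in\Qad$ is feasible for \eqref{Pn} for all large $n$, so
\[
\|u(q_n^*)-\hat u^n\|_{\VV}^2\le\|u(r)-\hat u^n\|_{\VV}^2+\beta_n\|r\|_{\hmix}^2 .
\]
Hence $\limsup\E F_n\le\|u(r)-\hat u\|_{\VV}^2$. By Lemma \ref{lem:dense} we may let $r$ tend to a minimizer of \eqref{P}. Then \eqref{eq:cont} and Lemma \ref{lem:pathwise} give
\begin{equation}\label{eq:upper}
\limsup_{n\to\infty}\E F_n\le\E m .
\end{equation}

For almost every $\omega$, the sequence $q_n^*(\omega)$ lies in the compact set $K_1$ and has all its cluster points in $\bigcap_nK_n=K$. Thus $\liminf F_n\ge m$ a.s. Since $0\le(m-F_n)^+\le m$, dominated convergence and \eqref{eq:upper} yield
\begin{equation}\label{eq:L1}
\E|F_n-m|=\E(F_n-m)+2\,\E(m-F_n)^+\to0 .
\end{equation}

Let $p_n(\omega)$ be a measurably selected point of $M(\omega)$ nearest to $q_n^*(\omega)$. By Lemma \ref{lem:pathwise}, $p_n$ minimizes \eqref{P}. By \eqref{eq:L1}, every subsequence has a further subsequence along which $F_n\to m$ a.s. Along the latter, all cluster points of $q_n^*(\omega)$ lie in $M(\omega)$, so $\|q_n^*-p_n\|_{L^2(D)}\to0$ a.s. This distance therefore tends to zero in probability along the whole sequence, and \eqref{eq:cont} gives $u(q_n^*)-u(p_n)\to0$. Also, $q_n^*-p_n$ is bounded in $\HH$ and tends to zero in $L^2(D\times\Omega)$, so it tends weakly to zero in $\HH$. This proves (a).

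Under \eqref{U} we have $u(p_n)=u^*$, so $u(q_n^*)\to u^*$. Being bounded, $\{q_n^*\}$ has weakly convergent subsequences. Let $q$ be the limit of any one of them. Along it $p_n\rightharpoonup q$, so $q$ lies in the closed convex set $\Qad$. As the $q_n^*$ are uniformly bounded, for each $\phi\in\VV$ we get
\[
\E\int_Df\phi\,dx=\E\int_Dq_n^*\nabla u(q_n^*)\cdot\nabla\phi\,dx
=\E\int_Dq_n^*\nabla u^*\cdot\nabla\phi\,dx+o(1)\ \to\ \E\int_Dq\nabla u^*\cdot\nabla\phi\,dx .
\]
The last step is valid because $\|u^*(\omega)\|_V$ is bounded, which makes the final expression a bounded linear functional of $q\in\HH$. By \eqref{eq:weak}, $u(q)=u^*$, so $q$ minimizes \eqref{P}.
\end{proof}

\section{A Counterexample}\label{sec:counter}

We now show that \eqref{U} cannot be dropped, even under all the assumptions of \cite{BvW}. On an event of positive probability our data will be symmetric, with best fits that come in mirror image pairs. Truncating the KL series will break the tie by a new random sign at every other step. Throughout this section,
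\[
D=(-2,2),\qquad H=H^1(D),\qquad f=1_{\{|x|>1\}},\qquad \qmin=1,\qquad\qmax=10 .
\]
The reflection $(Ra)(x)=a(-x)$ is an isometry of $H$ and of $V$, preserves every $K_n$, and commutes with $S$. Let $v\in V$ be the unit vector for which $\langle u,v\rangle_V$ is a fixed positive multiple of $u(1)-u(-1)$. It is an odd function.

\subsection{Symmetric Data with Asymmetric Fits}

\begin{lemma}\label{lem:ball}
For each $\beta\ge0$ there is a ball $\mathcal B\subset V$, centered at an even function $z_0$, with the following property. If $z\in\mathcal B$ and $a$ minimizes $\|S(a)-z\|_V^2+\beta\|a\|_H^2$ over $K$, then $\langle S(a),v\rangle_V\neq0$ and $\|a\|_H=\qmax$.
\end{lemma}
\begin{proof}
The function $\Phi(x)=\int_0^xf$ is odd, vanishes on $[-1,1]$, and is positive on $(1,2)$. For $u=S(a)$ we have $au'=c-\Phi$, where $c=\int_D(\Phi/a)\big/\int_D(1/a)$. Thus
\[
u(1)-u(-1)=c\int_{-1}^1\frac1a,\qquad
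\lambda(u):=u(1)-2u(0)+u(-1)=c\Big(\int_0^1\frac1a-\int_{-1}^0\frac1a\Big).
\]
On the nonempty compact set $K^0=\{a\in K:\langle S(a),v\rangle_V=0\}$ we have $c=0$, and so $\lambda(S(a))=0$. For $a=3-x\in K$, the function $1/a$ is strictly increasing, so $c>0$ and $\lambda(S(a))>0$. Moreover, $\int fu=\int a(u')^2>0$ for every $a\in K$. Therefore
\[
\theta_0:=\max_{a\in K}\frac{\lambda(S(a))}{\int_D fS(a)}>0 .
\]
The functional $\lambda(u)-\theta_0\int fu$ has maximum zero on $S(K)$ and a negative maximum on $S(K^0)$. Take $\theta$ slightly larger than $\theta_0$, and let $\psi\in V$ represent $\lambda(u)-\theta\int fu$. Then $\psi$ is even, and there are $\delta,\eta>0$ such that
\begin{equation}\label{eq:gap}
\max_{a\in K^0}\langle\zeta,S(a)\rangle_V+\delta\le\max_{a\in K}\langle\zeta,S(a)\rangle_V\le-\delta
\qquad\text{whenever }\|\zeta-\psi\|_V\le\eta .
\end{equation}

Let $B=\max_K\|S(a)\|_V^2+\beta\qmax^2$, fix $T>B/\delta$, and put $\mathcal B=\{T\zeta:\|\zeta-\psi\|_V\le\eta\}$. For $z=T\zeta$, the cost is, up to a constant,
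\[
G(a)=\|S(a)\|_V^2+\beta\|a\|_H^2-2T\langle\zeta,S(a)\rangle_V .
\]
The sum of the first two terms lies in $[0,B]$, so by \eqref{eq:gap} no minimizer lies in $K^0$. If $a\in K$ and $\|a\|_H<\qmax$, then $ta\in K$ for $t$ slightly above $1$. Since $S(ta)=S(a)/t$, the derivative of $G(ta)$ at $t=1$ is at most $2B-2T\delta<0$, so $a$ is not a minimizer.
\end{proof}

\subsection{The Random Variables}

Most of the next proof is spent on meeting the completeness assumption of \cite{BvW}. Completing a system on an enlarged space is a classical theme \cite{Olevskii}. We do it with densities of Riesz product type, which keep the joint laws nondegenerate.

\begin{lemma}\label{lem:basis}
There is a probability space with a uniformly bounded orthonormal basis $\{Y_k\}$ of $L_0^2(\Omega)$ such that:
\begin{enumerate}
\item[(i)] the range of each $(Y_1,\dots,Y_n)$ is a box, on which it has a density lying between two positive constants;
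\item[(ii)] there are an event $A$ with $\mathbb P(A)>0$, independent variables $\xi_j$ uniform on $[-1,1]$, and numbers $\alpha_k$ with $0<\sum k^2\alpha_k^2<\infty$, for which
\[
\sum_{k=1}^n\alpha_kY_k=2^{-j}\xi_j\quad\text{on }A,\qquad j=\lceil n/2\rceil .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Omega=\{-1,0,1\}\times[-1,1]^{\mathbb N}\times[-1,1]^{\mathbb N}$, with coordinates $\sigma$, $(\xi_k)$ and $(Z_j)$. Take $\sigma,\xi_1,\xi_2,\dots$ independent and uniform, set $\xi_0=0$, and define
\[
X_k=(3-2\sigma^2)\xi_k-2\sigma\xi_{k-1},\qquad k\ge1 .
\]
These variables have mean zero and satisfy $|X_k|\le3$ and $\E X_k^2\ge1/3$. They are orthogonal, by the symmetry of $\sigma$. Given $\sigma$, the vector $(X_1,\dots,X_j)$ is an invertible linear image of $(\xi_1,\dots,\xi_j)$, and given $\sigma=0$ it is uniform on $[-3,3]^j$. Its density on that cube therefore lies between positive constants. On $A=\{\sigma=1\}$ we have the telescoping sum
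\begin{equation}\label{eq:telescope}
\sum_{k=1}^j2^{-k}X_k=2^{-j}\xi_j .
\end{equation}

We define the law of the $Z_j$ recursively, by polynomial conditional densities. List the monomials in the coordinates as $h_1,h_2,\dots$, so that each occurs along an infinite arithmetic progression of indices. Suppose the joint law of $\sigma,(\xi_k),Z_1,\dots,Z_{j-1}$ is defined. If $h_j$ involves some $Z_i$ with $i\ge j$, put $w_j=0$. Otherwise, let $w_j$ be the component of $h_j$ orthogonal to $1$, to all the $X_k$, and to $Z_1,\dots,Z_{j-1}$. Only finitely many $\xi_k$ appear in $h_j$ and in the preceding densities, so $\E[h_jX_k]=0$ for large $k$, and $w_j$ is a polynomial. Conditionally on $\sigma,(\xi_k),Z_1,\dots,Z_{j-1}$, give $Z_j$ the density
\[
\frac12\Big(1+\frac{w_j}{c_j}\,t\Big)\in\Big[\frac14,\frac34\Big],\qquad t\in[-1,1],\qquad c_j=1+2\sup|w_j| .
\]
Kolmogorov's extension theorem now defines $\mathbb P$, which we complete. The conditional mean of $Z_j$ is $w_j/(3c_j)$, and its conditional second moment is $1/3$. It follows that $1,(X_k),(Z_j)$ is an orthogonal system.

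To see that it is complete, let $h$ be a monomial at distance $\delta$ from its closed span. For all large $j$ with $h_j=h$,
\[
w_j=h'-3\sum_{i<j}\E[hZ_i]\,Z_i ,
\]
where the polynomial $h'$ does not depend on $j$. The Cauchy--Schwarz and Bessel inequalities give $c_j\le C_h\sqrt j$. Hence
\[
\E[hZ_j]=\frac{\E w_j^2}{3c_j}\ge\frac{\delta^2}{3C_h\sqrt j}
\]
along an arithmetic progression. These coefficients are square summable, so $\delta=0$. Polynomials are dense in $L^2(\Omega)$, which proves completeness.

Finally, put $Y_{2j-1}=X_j/\|X_j\|_{L^2}$, $Y_{2j}=\sqrt3Z_j$, $\alpha_{2j-1}=2^{-j}\|X_j\|_{L^2}$ and $\alpha_{2j}=0$. The density bounds above give (i), and \eqref{eq:telescope} gives (ii).
\end{proof}

\subsection{Failure of Convergence}

\begin{thm}\label{thm:counter}
Fix any $\beta\ge0$ in \eqref{P}. There is a bounded field $\hat u$, whose KL variables are those of Lemma \ref{lem:basis}, with the following property. Let $\hat u^n$ be its KL truncations. For every choice of $\{\eps_n\}$ there are positive numbers $\bar\beta_n\to0$ such that, if $0<\beta_n\le\bar\beta_n$, each \eqref{Pn} has a minimizer, and for any choice of minimizers $q_n^*$:
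\begin{enumerate}
\item[(a)] no subsequence of $\{u(q_n^*)\}$ converges strongly to the output of a minimizer of \eqref{P};
\item[(b)] no subsequence of $\{q_n^*\}$ converges weakly to a minimizer of \eqref{P}.
\end{enumerate}
\end{thm}
\begin{proof}
\emph{The data.} Let $W\subset V$ be spanned by $v$ and the even functions. Choose $\kappa>0$ so that $(\kappa k\alpha_k)_k$ is a unit vector in $\ell^2$. A unitary map of $\ell^2$ onto $W$ taking this vector to $v$ yields an orthonormal sequence $b_k\in W$ with $\langle b_k,v\rangle_V=\kappa k\alpha_k$. Set
\[
\hat u=z_0+\tau\sum_{k=1}^\infty k^{-1}b_kY_k .
\]
This is a KL expansion with $\nu_k=\tau^2/k^2$. The $Y_k$ are uniformly bounded, so for small $\tau>0$ all values of $\hat u$ lie in $\mathcal B$. By Lemmas \ref{lem:pathwise} and \ref{lem:ball}, every minimizer $q$ of \eqref{P} satisfies
\begin{equation}\label{eq:props}
\langle u(q),v\rangle_V\ne0\quad\text{and}\quad\|q\|_H=\qmax\qquad\text{a.s.}
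\end{equation}
The odd part of $\hat u^n$ is $g_nv$, where $g_n=\tau\kappa\sum_{k\le n}\alpha_kY_k$. Consequently, for $a\in K_n$,
\begin{equation}\label{eq:flip}
\|S(Ra)-\hat u^n\|_V^2=\|S(a)-\hat u^n\|_V^2+4g_n\langle S(a),v\rangle_V .
\end{equation}

\emph{Existence of $q_n^*$.} Since $\beta_n>0$, a minimizing sequence for \eqref{Pn} is bounded in $\hmix$, and hence in $H^1(D\times\Gamma^n)$ by Lemma \ref{lem:basis}(i). A subsequence converges weakly in $\hmix$ and, by Rellich's theorem, in $L^2(D)$ for almost every $y\in\Gamma^n$. By Lemma \ref{lem:compact} the limit is feasible and the misfits converge. The penalty is weakly lower semicontinuous, so the limit is a minimizer.

\emph{Choice of $\bar\beta_n$.} Let $\mu_n$ be the infimum of $\|u(q)-\hat u^n\|_{\VV}^2$ over all measurable $K_n$-valued functions of $Y_1,\dots,Y_n$. By Lemma \ref{lem:dense} and \eqref{eq:cont}, some smooth such function $r_n$ comes within $4^{-n}$ of $\mu_n$. Put $\bar\beta_n=4^{-n}/(1+\|r_n\|_{\hmix}^2)$. Comparison with $r_n$ gives
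\[
\|u(q_n^*)-\hat u^n\|_{\VV}^2\le\mu_n+2\cdot4^{-n}.
\]
Write $L_n=\langle u(q_n^*),v\rangle_V$ and $t^\pm=\max(\pm t,0)$. Reflecting $q_n^*$ on the event $\{g_nL_n<0\}$ produces a competitor for $\mu_n$, so \eqref{eq:flip} gives $4\,\E(g_nL_n)^-\le2\cdot4^{-n}$. On $A$ we have $g_n=\tau\kappa2^{-j}\xi_j$ with $j=\lceil n/2\rceil\le n$, and therefore
\begin{equation}\label{eq:sign}
\E\big[1_A(\xi_jL_n)^-\big]\to0 .
\end{equation}

\emph{Proof of (a).} Suppose $u(q_n^*)\to u(q)$ along a subsequence, where $q$ minimizes \eqref{P}. Then $L_n\to L=\langle u(q),v\rangle_V$ in $L^2(\Omega)$, so \eqref{eq:sign} holds along it with $L$ in place of $L_n$. But $(\xi_jL)^-=\xi_j^+L^-+\xi_j^-L^+$. Each of the sequences $\xi_j^+-\frac14$ and $\xi_j^--\frac14$ is bounded and orthogonal, and so tends weakly to zero. Thus
\[
\E\big[1_A(\xi_jL)^-\big]\to\tfrac14\,\E\big[1_A|L|\big],
\]
which is positive by \eqref{eq:props}. This is a contradiction.

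\emph{Proof of (b).} Suppose $q_n^*\rightharpoonup q$ along a subsequence, where $q$ minimizes \eqref{P}. By \eqref{eq:props}, $\|q\|_{\HH}=\qmax\ge\limsup\|q_n^*\|_{\HH}$, so the convergence is strong. Then \eqref{eq:cont} gives $u(q_n^*)\to u(q)$, contradicting (a).
\end{proof}

The bounded sequence $\{q_n^*\}$ does have weakly convergent subsequences, so each of (C1)--(C3) fails in this example.

\section{Conclusion}

The consistency of the finite noise approximation rests on two facts: smooth fields are dense in the admissible set, and the admissible coefficients for a single sample form a compact set. They show that finite noise minimizers always approach the solution set of \eqref{P}, and they give all the conclusions of \cite[Theorem 3.6]{BvW} when the optimal output is unique. When it is not, the estimates can oscillate between different best fits, and their weak limits need not be optimal.

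\end{document}
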